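# Case-deletion importance sampling in log-concave regression: The exact approximation threshold for the moment index

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Bayesian normal linear model, simple matrix calculations give the number of finite moments of a case-deleted importance sampling weight. We determine how far such conditions can be extended to other likelihoods. We treat canonical generalized linear models with unrestricted natural parameter, linear regression with a known positive log-concave error density, and binary regression with log-concave response probabilities, all under flat or heavy-tailed priors. Each likelihood has an explicit tail constant $\kappa\in[1,\infty]$. When $\kappa$ is finite, the leverage of the deleted set determines $r^*-1$ within a factor $\kappa$, where $r^*$ is the moment index. For every one of these likelihoods, any factor smaller than $\kappa$ is NP-hard to attain when the numbers of covariates and deleted cases may grow. Hence, unless P = NP, a polynomial-time test for finite variance, valid whenever $r^*\ne2$, exists exactly when $\kappa=1$. For logistic regression with a double-exponential prior and $I$ deleted cases, linear programming attains the factor $I$, and the exponent of $I$ cannot be lowered unless P = NP.

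## 1. Introduction

Draws from a posterior distribution can be reweighted to describe the posterior obtained after some cases are removed. The resulting estimators are used in influence analysis and cross-validation, and their behavior depends on how many moments the weights possess. The supremum $r^*$ of the orders of the finite moments is called the moment index. The usual central limit theorem for the average weight holds if $r^*>2$ and fails if $r^*<2$.

For the normal linear model, conditions for a finite variance under single deletions are obtained in [9]. The authors of [5] cover arbitrary deleted sets and arbitrary moments, with conditions on leverage, sample size and residuals. They also give a criterion for logistic regression, remark that it can be checked by linear programming, and suggest that other likelihoods, especially exponential families, can be treated similarly. The appeal of this program is that the check can be made quickly, before any simulation.

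Later work has mostly followed other directions. In [10] the leverage condition is extended to normal priors with more covariates than cases, and single deletions under general likelihoods are studied as the number of covariates diverges. The diagnostics of [11] and [12] estimate the tail of the weights from the draws. To our knowledge, it has not been determined which likelihoods admit a quick check for groups of cases, or how accurate a quick check can be for the others.

We answer both questions for the log-concave likelihoods and diffuse priors specified in Section 2. A constant $\kappa$ measures how far the tails of the negative log-likelihood are from those of a parabola. If $\kappa<\infty$ and the deleted set has leverage $\lambda>0$, we show that

$$\frac{1-\lambda}{\kappa\lambda}\ \le\ r^*-1\ \le\ \frac{1-\lambda}{\lambda}.$$

Our main result is a matching lower bound for each individual likelihood: it is NP-hard to locate $r^*-1$ within any constant factor smaller than $\kappa$. This includes $\kappa=\infty$, the value for logistic, probit and Poisson regression. No smoothness or regular variation is assumed. The lower bounds concern the worst case, over designs that need not contain an intercept and in which the numbers of covariates and deleted cases grow.

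The closest hardness results concern particular homogeneous functions. Matrix $p$-norms with $1<p<\infty$, $p\ne2$, are NP-hard to approximate within any constant [1], which gives Theorem 4.1 for the corresponding exponential power errors. The exact logistic criterion is a zonotope containment problem, known to be coNP-hard [8] and to be hard when parameterized by the dimension [6]. Strong inapproximability of the $\ell_2/\ell_1$ ratio on a subspace is proved in [2] under a stronger complexity assumption. These results do not treat general convex functions, and they do not give a sharp finite threshold.

Our reductions start from the theorems of [7] and [13]. We borrow the combination of independent parity constraints from [4], and the use of a Gaussian limit in the soundness analysis from work such as [3].

Section 2 fixes notation, and Section 3 gives the leverage bound. Section 4 presents the lower bound and its construction. Section 5 sharpens the result for logistic regression, and Section 6 draws the consequences for central limit theorems. Section 7 concludes. Proofs are collected in the appendix.

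## 2. Notation and preliminary results

Case $i=1,\dots,n$ has response $y_i$, covariate vector $x_i\in\mathbb R^k$ and likelihood $\exp\{-\ell_{y_i}(x_i^T\beta)\}$. The design matrix $X$ has rank $k$. Deleting a set $\mathcal I$ of $I$ cases gives the weight and moment index

$$w_{\setminus\mathcal I}(\beta)=\exp\Big\{\sum_{i\in\mathcal I}\ell_{y_i}(x_i^T\beta)\Big\},\qquad r^*=\sup\{r\ge0:E(w_{\setminus\mathcal I}^r\mid y)<\infty\}.$$

The *leverage* of $\mathcal I$ is the largest eigenvalue of the corresponding block of the hat matrix:

$$\lambda=\max_{\beta\ne0}\ \sum_{i\in\mathcal I}(x_i^T\beta)^2\big/\|X\beta\|^2 .$$

Fix one response value $y_0$, write $u_+=\max(u,0)$, and put

$$\rho(t)=\big(\ell_{y_0}(t)-\ell_{y_0}(0)\big)_+,\qquad \psi(t)=1+\rho(t)+\rho(-t).$$

**Definition 2.1.** The *tail constant* of the likelihood is

$$\kappa=\sup_{s\ne0}\ \limsup_{|t|\to\infty}\ \frac{1+\rho(st)}{s^2\{1+\rho(t)\}}\ \in[1,\infty].$$

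We call $\rho$ *doubling* if $\sup_t\psi(2t)/\psi(t)<\infty$.

The following assumptions are in force unless another prior is named.

1. The function $\ell_{y_0}:\mathbb R\to\mathbb R$ is convex, nonconstant and bounded below, and every $\ell_y$ is continuous on $\mathbb R$.
2. If $\kappa<\infty$, then $\ell_y(t)-\ell_{y_0}(t)=o(\psi(t))$ as $|t|\to\infty$, for every $y$.
3. The prior is *diffuse*: its possibly improper density is positive and continuous, and $\log\pi(\beta)=o(\|\beta\|)$.

Flat, Cauchy and $t$ priors are diffuse. By Assumption 1, $\rho$ is convex, nonnegative and zero at the origin, and $\ell_{y_0}-\rho$ is bounded. Also, $\psi$ is nondecreasing in $|t|$ and grows at least linearly.

To compare all scales at once, we use the functions $f_t(u)=\rho(tu)/\psi(t)$, $t\in\mathbb R$.

**Lemma 2.1.** *(i) If $\rho$ is doubling, there are constants $C,p$ such that, for all $t,u,v$,*

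$$0\le f_t(u)\le C(1+|u|)^p,\qquad |f_t(u)-f_t(v)|\le C|u-v|(1+|u|+|v|)^p.\tag{2.1}$$

*(ii) If $\kappa<\infty$, then $\rho$ is doubling.*

*(iii) Assumption 2 follows from Assumption 1 for canonical exponential families with natural parameter space $\mathbb R$, for location families, and for binary regression with a monotone link.*

Table 1 lists some values of $\kappa$. The value $1$ occurs exactly when $\rho(st)/\rho(t)\to s^2$ as $|t|\to\infty$, for every $s\ne0$.

TABLE 1. *Tail constants. Scale and shape parameters are known.*

| Model | $\kappa$ | Doubling |
|---|---|---|
| Normal errors | $1$ | yes |
| Skew-normal errors with shape $\nu$ | $1+\nu^2$ | yes |
| Two-piece normal errors with scales $\sigma_1\ge\sigma_2$ | $\sigma_1^2/\sigma_2^2$ | yes |
| Exponential power errors with power $p\ge1$, $p\ne2$ | $\infty$ | yes |
| Logistic or probit regression | $\infty$ | yes |
| Poisson regression with log link | $\infty$ | no |

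The losses of the deleted and retained cases, and the combination of them that governs the $r$th moment, are

$$D(\beta)=\sum_{i\in\mathcal I}\rho(x_i^T\beta),\qquad R(\beta)=\sum_{i\notin\mathcal I}\rho(x_i^T\beta),\qquad F_r=R-(r-1)D.$$

Let $J_r$ be the integral of $w^r_{\setminus\mathcal I}$ against the prior times the full likelihood. The $r$th moment is $J_r/J_0$. The full and case-deleted posteriors are proper when $J_0$ and $J_1$, respectively, are finite.

**Lemma 2.2.** *Let $\rho$ be doubling, and let $\ell_{y_i}-\rho=o(\psi)$ for every $i$. If $\liminf_{\|\beta\|\to\infty}F_r(\beta)/\psi(\|\beta\|)$ is positive, then $J_r<\infty$. If it is negative, then $J_r=\infty$.*

## 3. A leverage bound

The first theorem carries the leverage condition of [5] over to non-normal likelihoods.

**Theorem 3.1.** *If $\kappa<\infty$ and $\lambda>0$, then the full posterior is proper and*

$$1+\frac{1-\lambda}{\kappa\lambda}\ \le\ r^*\ \le\ \frac1\lambda .$$

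*In particular, $r^*=1/\lambda$ when $\kappa=1$.*

*Remark* 3.1. If $\lambda=0$, the weight is constant. The conditions on residuals and sample size in [5] arise from the unknown error variance, so they have no counterpart here.

## 4. The matching lower bound

The likelihood is now fixed, and the input consists of a rational design, the responses and the set $\mathcal I$. We call two alternatives NP-hard to distinguish if a polynomial-time reduction sends satisfiable Boolean formulas to one and unsatisfiable formulas to the other. An algorithm approximates a quantity within a factor $c$ if it returns an interval $[u,cu]$ containing it.

**Theorem 4.1.** *Let $1<c<\kappa$ and $A>0$. It is NP-hard to distinguish data sets with $r^*-1\ge A$ from data sets with $r^*-1\le A/c$. This holds even when all responses equal $y_0$ and both posteriors are proper. Consequently, unless P = NP, no polynomial-time algorithm approximates $r^*-1$ within a constant factor smaller than $\kappa$.*

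When $\kappa=\infty$, weights with a thousand moments therefore cannot be told apart from weights with fewer than $1.001$. For doubling losses, the difficulty persists when the deleted covariates match the retained ones in their first two moments.

**Theorem 4.2.** *Let $\rho$ be doubling, let $\lambda\in(0,1)$ be rational, and let $1<c_0<c_1<\kappa$. It is NP-hard to distinguish*

$$r^*-1\ge\frac{1-\lambda}{c_0\lambda}\qquad\text{from}\qquad r^*-1\le\frac{1-\lambda}{c_1\lambda}.$$

*This holds even when all responses equal $y_0$, both posteriors are proper, $I=\lambda n$, and the deleted and retained covariates have mean zero and the same empirical covariance matrix. The leverage is then exactly $\lambda$.*

*Remark* 4.1. Both theorems also hold for independent, identically distributed coefficients with a positive continuous probability density $\pi_1$ satisfying $-\log\pi_1\le C\psi$. This covers double-exponential priors for every likelihood. It covers normal priors for probit, Poisson and skew-normal regression.

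*Remark* 4.2. The difficulty is not confined to separating a very large variance from an infinite one. Take independent standard Cauchy priors, and suppose that the first alternative in either theorem implies $r^*>2$. For any fixed $\varepsilon>0$, that alternative may also require $\operatorname{Var}(w_{\setminus\mathcal I}\mid y)\le\varepsilon\{E(w_{\setminus\mathcal I}\mid y)\}^2$.

### 4.1. The construction

Consider a system of equations $s(v)s(v')s(v'')=\sigma$, where $\sigma=\pm1$, the variables $v,v',v''$ are distinct, and the assignment $s$ takes values $\pm1$. By [7], for every fixed $\eta\in(0,1/4)$ it is NP-hard to distinguish the following cases.

- (H0) Every assignment satisfies at most a fraction $1/2+\eta$ of the equations.
- (H1) Some assignment satisfies at least a fraction $1-\eta$ of them.

Let $m=4^d$ and $G=\mathbb F_2^{2d}$, and write $\chi_g(z)=(-1)^{g\cdot z}$ for $g,z\in G$. There are $m^2$ linear maps $\phi:G\to\mathbb F_2^2$. For each of them, independently, draw an equation uniformly and put its variables in random order. Call these variables $v_\phi(01),v_\phi(10),v_\phi(11)$, call the right side $\sigma_\phi$, and let $v_\phi(00)$ be a dummy symbol $*$. Write $\omega$ for the whole draw. For $g\ne0$, set

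$$q_g=\big(v_\phi(\phi(g))\big)_\phi,\qquad \sigma_g=\prod_{\phi:\,\phi(g)=11}\sigma_\phi .$$

The regression has one coefficient $\beta_q$ for each tuple $q$ that can occur as some $q_g$. Let $e_q$ be the corresponding coordinate vector.

For a nonzero dyadic rational $a$, and $m$ so large that $a^2m$ is an integer, define

$$\xi_a=\frac1{a\sqrt m}\sum_{j=1}^{a^2m}\ \sum_{g\ne0}\sigma_g\chi_g(z_j)\,e_{q_g},\tag{4.1}$$

where the $z_j$ are independent, uniform on $G$, and independent of $\omega$. Given $\omega$, the projection $\xi_a^T\beta$ has mean zero and variance

$$S^2=\sum_{g\ne0}\beta_{q_g}^2 .$$

Thus $\xi_a$ is centered, and its covariance matrix is nonsingular and does not depend on $a$.

Let $N$ be standard normal and independent of $\omega$, and let $K_a$ be Poisson with mean $a^2$. Define

$$\Gamma(\beta)=E\rho(SN),\qquad P_a(t)=E\rho\big(t(K_a-a^2)/a\big).$$

The next result says that under (H0) every projection behaves like a normal scale mixture that is the same for all $a$. Under (H1), one projection behaves like a standardized Poisson variable whose shape depends on $a$.

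**Proposition 4.1.** *Let $\rho$ be doubling, and fix $a$ and $\delta>0$. For all sufficiently large $m$, and then all sufficiently small $\eta$, the following hold for every system of equations.*

*(i) Under (H0), $|E\rho(\xi_a^T\beta)-\Gamma(\beta)|\le\delta\{1+\Gamma(\beta)\}$ for all $\beta$.*

*(ii) Under (H1), there is a vector $\beta^*$, with entries $\pm m^{-1/2}$ and not depending on $a$, such that $|E\rho(t\xi_a^T\beta^*)-P_a(t)|\le\delta\psi(t)$ for all real $t$.*

The main obstacle in part (i) is that $\beta$ may concentrate on a few coordinates, where the equations may well be satisfiable; see [2] for a discussion of such sparse solutions. The dummy symbol removes this obstacle. In each off-diagonal term of the fourth moment, it makes one factor independent of an equation that controls the sign. That factor then fixes the scale of the error.

Finally, two Poisson shapes suffice to detect the full value of $\kappa$.

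**Lemma 4.1.** *If $\rho$ is doubling and $1<c<\kappa$, there are nonzero dyadic rationals $a,b$ such that*

$$\limsup_{|t|\to\infty}\ \{P_a(t)-cP_b(t)\}/\psi(t)>0.$$

Theorem 4.2 follows by giving the deleted covariates the distribution of $\xi_a$ and the retained covariates that of $\xi_b$. Losses that are not doubling require a separate construction, given in the proof of Theorem 4.1.

## 5. Logistic regression

Consider the model of [5, Theorem 5.1], whose prior is proportional to $\exp(-\epsilon\|\beta\|_1)$. Take $\epsilon>0$ fixed and rational. With $\tilde x_i=(1-2y_i)x_i$, put

$$D_1(\beta)=\sum_{i\in\mathcal I}(\tilde x_i^T\beta)_+,\qquad R_1(\beta)=\sum_{i\notin\mathcal I}(\tilde x_i^T\beta)_++\epsilon\|\beta\|_1 .$$

That theorem states that the $r$th moment is finite if $(r-1)D_1-R_1$ is negative at every $\beta\ne0$, and infinite if it is positive somewhere. Therefore

$$r^*-1=\inf\{R_1(\beta)/D_1(\beta):D_1(\beta)>0\}.\tag{5.1}$$

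Since $D_1$ is a maximum of $2^I$ linear functions, $2^I$ linear programs compute (5.1). This is practical for the single deletions analyzed in [5]. For large groups the situation is different.

**Theorem 5.1.** *(i) Let $\mu=\min_{i\in\mathcal I}\inf\{R_1(\beta):\tilde x_i^T\beta=1\}$, which is computed by $I$ linear programs. Then $\mu/I\le r^*-1\le\mu$.*

*(ii) For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $r^*-1\ge I^{1/2-\delta}$ from $r^*-1\le I^{-1/2+\delta}$.*

## 6. Central limit theorems

Suppose that both posteriors are proper and that $M$ independent draws are taken from the full posterior. The conditional predictive ordinate (CPO) of $\mathcal I$ is estimated by the reciprocal of the average weight. By the delta method and the converse of the classical central limit theorem, this estimator is asymptotically normal at rate $M^{1/2}$ exactly when the weight has finite variance. We call this property the CLT.

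**Corollary 6.1.** *Let Assumptions 1–3 hold.*

*(i) If $\kappa<\infty$, the CLT holds when $\lambda<1/(1+\kappa)$ and fails when $\lambda>1/2$.*

*(ii) If $\rho$ is doubling, then for every rational $\lambda$ with $1/(1+\kappa)<\lambda<1/2$, deciding whether the CLT holds is NP-hard among data sets of leverage $\lambda$.*

*(iii) Suppose that P $\ne$ NP. A polynomial-time algorithm that decides whether the CLT holds, for all data sets with $r^*\ne2$, exists if and only if $\kappa=1$.*

For finite $\kappa$, then, each rational leverage other than the two endpoints either settles the question by itself or leaves an NP-hard problem.

**Example 6.1.** In $K$-fold cross-validation with $K\ge3$, suppose that a fold has the same covariate means and covariances as the remaining data. Its leverage is $1/K$. With normal errors of known variance, the CLT holds. With skew-normal errors of shape $\nu$, it holds whenever $\nu^2<K-2$, and deciding it is NP-hard when $\nu^2>K-2$. For five folds the change occurs at $|\nu|=\sqrt3$. For logistic and probit regression, deciding the CLT for such a fold is NP-hard for every fixed $K\ge3$.

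## 7. Conclusions

Within the class considered here, the program of [5] has a precise limit. Leverage gives the moment index exactly when $\kappa=1$, and it gives $r^*-1$ within a factor $\kappa$ when $\kappa$ is finite. Unless P = NP, no polynomial-time calculation has a better constant worst-case guarantee. Unless NP $\subseteq$ BPP, the same is true of randomized procedures, including diagnostics that generate and inspect posterior draws in polynomial time.

The hard designs are large and specially constructed. The results do not exclude efficient checks for a bounded number of covariates, a bounded number of deleted cases, or typical random designs.

# APPENDIX

### Proof of Lemma 2.1

(i) Iterating the doubling inequality gives $\psi(tu)\le C(1+|u|)^p\psi(t)$, which is the first bound. A convex function with values in $[0,B]$ on $[-T-1,T+1]$ is $B$-Lipschitz on $[-T,T]$. This gives the second bound, after enlarging $C$.

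(ii) Adding the defining inequalities for $\kappa$ at $t$ and $-t$ yields

$$\limsup_{t\to\infty}\psi(st)/\psi(t)\le\kappa s^2.\tag{A.1}$$

Take $s=2$.

(iii) For binary regression, $\rho$ vanishes on a half-line. Taking $s=-1$ shows that $\kappa=\infty$, so there is nothing to prove.

Now let $\kappa<\infty$. In a location family, $\ell_y(t)=\ell_{y_0}(t+h)$ for some $h$, and (2.1) gives $\rho(t+h)-\rho(t)=O(\psi(t)/|t|)$.

In a canonical family, $\ell_y-\ell_{y_0}$ is affine, so it suffices to show that $\psi(t)/t\to\infty$. The ratio $(\psi(t)-1)/t$ is nondecreasing and eventually positive. If its limit were finite, then $\psi(st)/\psi(t)\to s$ for $s>0$. This contradicts (A.1) when $s<1/\kappa$. □

### Proof of Lemma 2.2

The logarithm of the integrand of $J_r$ is $-F_r(\beta)+o(\psi(\|\beta\|))$. If the lower limit is positive, the integrand decays at least exponentially.

If it is negative, choose $\beta_j$ tending to infinity with $F_r(\beta_j)\le-\gamma\psi(\|\beta_j\|)$ for some $\gamma>0$. By (2.1), $F_r$ varies by $O(\psi(\|\beta_j\|)/\|\beta_j\|)$ on the unit ball around $\beta_j$. The integrand therefore tends to infinity uniformly on these balls. □

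### Proof of Theorem 3.1

By (2.1) and the Arzelà–Ascoli theorem, every sequence $t_j\to\infty$ has a subsequence along which $f_{t_j}$ converges locally uniformly. Any limit $f$ satisfies $f(1)+f(-1)=1$. The definition of $\kappa$, with $s=u/v$, gives $f(u)/u^2\le\kappa f(v)/v^2$ for $u,v\ne0$. Hence, for some $c_f>0$,

$$c_fu^2\le f(u)\le\kappa c_fu^2\quad\text{for all }u.\tag{A.2}$$

For the lower bound, take any sequence $\beta_j$ with $t_j=\|\beta_j\|\to\infty$. Pass to a subsequence along which $f_{t_j}\to f$ and $\beta_j/t_j\to e$. For $r\ge1$, (A.2) gives

$$\lim_j F_r(\beta_j)/\psi(t_j)\ge c_f\{1-\lambda-(r-1)\kappa\lambda\}\|Xe\|^2 .$$

For $0\le r<1$, the limit is at least $c_f(1-r)\|Xe\|^2$. Lemma 2.2 now gives propriety and the lower bound on $r^*$.

For the upper bound, let $r>1/\lambda$, let $e$ attain the maximum defining $\lambda$, and put $u_i=x_i^Te$. Set $d_i=1-r$ for $i\in\mathcal I$ and $d_i=1$ otherwise. Then $\sum d_iu_i^2=(1-r\lambda)\|Xe\|^2<0$.

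Fix a limit $f=\lim f_{t_j}$. By (A.2), the function $h(v)=\{f(v)+f(-v)\}/v^2$ is bounded and bounded away from zero. Rescaling the variable of integration in each term gives, as $T\to\infty$,

$$\int_1^T\sum_id_i\{f(vu_i)+f(-vu_i)\}\frac{dv}{v^3}=\Big(\sum_id_iu_i^2\Big)\int_1^Th(v)\frac{dv}{v}+O(1)\ \longrightarrow\ -\infty .$$

So $\sum d_if(vu_i)<0$ for some real $v\ne0$. This sum is the limit of $F_r(t_jve)/\psi(t_j)$. Doubling and Lemma 2.2 give $J_r=\infty$. □

The proof of Proposition 4.1 uses two further lemmas, in both of which $\rho$ is doubling.

**Lemma A.1.** *If $U_j\to U$ in distribution and each absolute moment of $U_j$ is bounded in $j$, then $\sup_t|Ef_t(U_j)-Ef_t(U)|\to0$.*

*Proof.* Couple the variables so that $U_j\to U$ almost surely. By (2.1), the supremum is at most $C\,E\{|U_j-U|(1+|U_j|+|U|)^p\}$. This tends to zero by uniform integrability. □

For a given $\beta$, write $B_g=\beta_{q_g}$ and $B=(B_g)_{g\ne0}$, so that $S=\|B\|$. Let $Y=\sum_{g\ne0}\sigma_gB_g\chi_g(z)$, with $z$ uniform on $G$. Define $Q=E(Y^4\mid\omega)/S^4$, and set $Q=0$ when $S=0$.

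**Lemma A.2.** *For each $m$ and all sufficiently small $\eta$, case (H0) implies $E\{\psi(S)Q\}\le4E\psi(S)$ for every $\beta$.*

*Proof.* For a random equation with its variables in random order, consider the symmetric trilinear form

$$T(h_1,h_2,h_3)=E\{\sigma h_1(v)h_2(v')h_3(v'')\}.$$

Applying (H0) to an assignment and its negative gives $|T(s,s,s)|\le2\eta$. The three variables are distinct, so multilinearity extends this bound to all $s$ with values in $[-1,1]$. By polarization,

$$T(h_1,h_2,h_3)=\frac1{48}\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\,T(h_\varepsilon,h_\varepsilon,h_\varepsilon),\qquad h_\varepsilon=\sum_i\varepsilon_ih_i .$$

It follows that

$$|T(h_1,h_2,h_3)|\le9\eta\quad\text{whenever }|h_1|,|h_2|,|h_3|\le1.\tag{A.3}$$

Expand $E(Y^4\mid\omega)$ as a sum over quadruples of nonzero elements of $G$ with sum zero. If two elements coincide, so do the other two, and all such terms together contribute at most $3S^4$. There are at most $m^3$ other quadruples. Each consists of a set $J$ of four distinct elements and contributes to $E\{\psi(S)Q\}$ the amount

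$$T_J=E\Big\{\Phi(B)\prod_{g\in J}\sigma_g\Big\},\qquad \Phi(B)=\frac{\psi(\|B\|)}{\|B\|^4}\prod_{g\in J}B_g,\qquad\Phi(0)=0.$$

The set $J$ is a coset of a two-dimensional subspace, so some linear map $\phi$ sends it bijectively onto $\mathbb F_2^2$. Condition on all equations except the one drawn for this $\phi$. Three facts then hold.

- The product $\prod_{g\in J}\sigma_g$ is $\sigma_\phi$ times a fixed sign.
- Every $B_g$, $g\ne0$, is a function of $v_\phi(\phi(g))$ alone.
- For the element $g_0\in J$ with $\phi(g_0)=00$, the value $t=B_{g_0}$ is fixed.

If $t=0$, then $\Phi(B)=0$. Suppose that $t\ne0$, and fix $L>1$. On the event $\|B\|_\infty>L|t|$, we have $|\Phi(B)|\le\psi(S)|t|/S\le\psi(S)/L$.

On the complementary event, $B/t$ lies in the cube $\{u:u_{g_0}=1,\ \|u\|_\infty\le L\}$. On this cube $1\le\|u\|\le L\sqrt m$. By (2.1), the function $u\mapsto\Phi(tu)/\psi(t)$ is bounded and Lipschitz there, with constants independent of $t$. It can thus be approximated within $1/L$ by a step function on boxes whose coefficients have absolute sum at most a constant $C_{L,m}$.

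By the second fact, the indicator that $B/t$ lies in a box has the form $h_1(v_\phi(01))\,h_2(v_\phi(10))\,h_3(v_\phi(11))$ with $|h_i|\le1$. By the first fact, (A.3) applies to each box. Since $\psi(t)\le\psi(S)$, removing the conditioning gives

$$|T_J|\le(2/L+9\eta C_{L,m})\,E\psi(S).$$

Take $L=4m^3$, and then take $\eta$ so small that the factor in parentheses is at most $m^{-3}$. □

### Proof of Proposition 4.1

**Part (i).** Let $U$ be any sum of independent centered variables, each bounded by $1/|a|$, with total variance one. Let $\Lambda$ be the sum of their fourth moments. Bernstein's inequality bounds each moment of $U$ in terms of $a$ and the order of the moment. Hence $\sup_t|Ef_t(U)-Ef_t(N)|$ is bounded over all such $U$. By Lyapunov's theorem and Lemma A.1, it tends to zero as $\Lambda\to0$. So for every $\delta_1>0$ there is a constant $C_1$, depending only on $\delta_1$, $a$ and $\rho$, such that

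$$\sup_t|Ef_t(U)-Ef_t(N)|\le\delta_1+C_1\Lambda.\tag{A.4}$$

Given $\omega$ with $S>0$, the variable $U=\xi_a^T\beta/S$ is such a sum, because $|Y|\le\sqrt m\,S$. It has $\Lambda=Q/(a^2m)$. Apply (A.4) with $t=S$, multiply by $\psi(S)$ and average over $\omega$. Lemma A.2 gives

$$|E\rho(\xi_a^T\beta)-\Gamma(\beta)|\le\{\delta_1+4C_1/(a^2m)\}\,E\psi(S).$$

Since $\rho$ is monotone on each half-line and $P(N>1)>1/7$, we have $E\psi(S)\le1+7\Gamma(\beta)$. Take $\delta_1=\delta/14$, then $m$ large, and then $\eta$ as in Lemma A.2.

**Part (ii).** Let $s$ be the assignment in (H1), and put $s(*)=1$. For a tuple $q=(q(\phi))_\phi$, define $\beta_q^*=m^{-1/2}\prod_\phi s(q(\phi))$.

With probability at least $1-m^2\eta$, the assignment satisfies all the equations drawn. On that event, for each $\phi$, the function on $\mathbb F_2^2$ whose values at $00,01,10,11$ are

$$1,\quad s(v_\phi(01)),\quad s(v_\phi(10)),\quad\sigma_\phi\,s(v_\phi(11))$$

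is a character. Composing these characters with the maps $\phi$ and multiplying shows that $\sigma_g\beta^*_{q_g}=m^{-1/2}\chi_g(z_0)$ for some $z_0=z_0(\omega)$.

Now $\sum_{g\ne0}\chi_g(z+z_0)=m\mathbf 1\{z=z_0\}-1$. Therefore (4.1) gives

$$\xi_a^T\beta^*=(K-a^2)/a,\qquad K=\#\{j:z_j=z_0\}.$$

Given $\omega$, the count $K$ is binomial with parameters $a^2m$ and $1/m$. As $m\to\infty$, it converges in distribution to $K_a$ with bounded moments. By Lemma A.1, the conditional expectation of $\rho(t\xi_a^T\beta^*)$ is within $\delta\psi(t)/2$ of $P_a(t)$ when $m$ is large.

On the exceptional event, $|\xi_a^T\beta^*|\le|a|m$. By (2.1), the contribution of that event to the error is at most $\delta\psi(t)/2$ when $\eta$ is small. □

### Proof of Lemma 4.1

For any rational $s\ne0$, there are arbitrarily small nonzero dyadic rationals $a,b$ with $b=sa$. Put $t=bu$. Then

$$P_a(t)=E\rho(su(K_a-a^2)),\qquad P_b(t)=E\rho(u(K_b-b^2)).$$

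In the first expectation, keep only the term $K_a=1$. In the second, separate $K_b=0$, $K_b=1$ and $K_b\ge2$. By (2.1), uniformly in $u$ as $b\to0$ with $s$ fixed,

$$\frac{P_a(bu)-cP_b(bu)}{b^2\psi(u)}\ \ge\ s^{-2}f_u(s)-cf_u(1)-cb^{-2}f_u(-b^2)-O(b^2).\tag{A.5}$$

Since $\psi(bu)\le\psi(u)$ for $|b|\le1$, it suffices to make the upper limit of the right side positive as $|u|\to\infty$. Below we choose a real $s$ satisfying a strict inequality. By (2.1), a nearby rational satisfies it too. Let

$$\bar\kappa=\sup_{s>0}\ \limsup_{u\to\infty}\ \frac{\psi(su)}{s^2\psi(u)} .$$

Suppose first that $\bar\kappa=\infty$. Convexity gives

$$f_u(1)+b^{-2}f_u(-b^2)\le f_u(1)+f_u(-1)\le1.$$

Also $\psi(su)/\psi(u)=f_u(s)+f_{-u}(s)+o(1)$, so some $s$ has $\limsup_{|u|\to\infty}s^{-2}f_u(s)>c$. Take this $s$ and a small $b$ in (A.5).

Suppose next that $\bar\kappa<\infty$. Then $\limsup_{|u|\to\infty}b^{-2}f_u(-b^2)\le\bar\kappa b^2$. It therefore suffices to find $s$ with

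$$\limsup_{|u|\to\infty}\{s^{-2}f_u(s)-cf_u(1)\}>0.$$

If $\liminf f_u(1)=0$, take $s=-1$, since $f_u(1)+f_u(-1)\to1$. If $\liminf f_u(1)>0$, such an $s$ exists because $c<\kappa$. □

### Proof of Theorem 4.2

Apply Lemma 4.1 with $c=c_1$, and let $\gamma>0$ be the resulting upper limit, which is finite by (2.1). Choose $\delta\in(0,1)$ with

$$(1+c_1)\delta\le\gamma/2,\qquad(1+\delta)/(1-\delta)\le c_0.$$

Fix $m$ and $\eta$ so that Proposition 4.1 holds for both $a$ and $b$. None of these constants depends on the system of equations.

Create one deleted case for each of the equally likely outcomes $(\omega,z_1,\dots,z_{a^2m})$, with covariate $\xi_a$ and response $y_0$. Create the retained cases from $\xi_b$ in the same way. Both lists have rational entries and polynomial size, and the ratio of their lengths is a constant. Repeat each list a constant number of times so that $I=\lambda n$. The statements about means, covariances and leverage follow from Section 4.1, and

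$$D(\beta)=\lambda n\,E\rho(\xi_a^T\beta),\qquad R(\beta)=(1-\lambda)n\,E\rho(\xi_b^T\beta).$$

For $\beta\ne0$, the variable $\xi_b^T\beta$ is centered and nondegenerate, so it takes both signs. By compactness there is an $h>0$ such that, for every $\beta$, one retained case has $x_i^T\beta\ge h\|\beta\|$ and another has $x_i^T\beta\le-h\|\beta\|$. Thus $R(\beta)\ge\psi(h\|\beta\|)-1$, and doubling gives $\liminf R(\beta)/\psi(\|\beta\|)>0$. By Lemma 2.2, both posteriors are proper.

Under (H0), Proposition 4.1(i) gives $1+E\rho(\xi_a^T\beta)\le c_0\{1+E\rho(\xi_b^T\beta)\}$. Hence

$$D\le\frac{c_0\lambda}{1-\lambda}R+c_0n.\tag{A.6}$$

By Lemma 2.2, $J_r<\infty$ whenever $0\le r-1<(1-\lambda)/(c_0\lambda)$.

Under (H1), let $r=1+(1-\lambda)/(c_1\lambda)$. Proposition 4.1(ii) gives, along a sequence with $|t|\to\infty$,

$$-F_r(t\beta^*)\ge\frac{(1-\lambda)n}{c_1}\{P_a(t)-c_1P_b(t)-(1+c_1)\delta\psi(t)\}\ge\frac{(1-\lambda)n\gamma}{4c_1}\,\psi(t).\tag{A.7}$$

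Doubling and Lemma 2.2 give $J_r=\infty$. The theorem now follows from [7]. □

### Proof of Theorem 4.1

If $\rho$ is doubling, choose $1<c_0<c_1<\kappa$ with $cc_0<c_1$. Choose a rational $\lambda$ with $c_0A\le(1-\lambda)/\lambda\le c_1A/c$, and apply Theorem 4.2.

Suppose that $\rho$ is not doubling. We use the following result of [13]: for every $\delta\in(0,1/2)$, it is NP-hard to distinguish graphs on $m$ vertices with independence number $\alpha\le m^\delta$ from those with $\alpha\ge m^{1-\delta}$.

Take a graph on $\{1,\dots,m\}$, $m\ge2$. Put $\bar\rho=\psi-1$ and $\theta=1-1/(4m)$. For $\beta=(\beta_0,\dots,\beta_m)$, let $u_v=(1-1/m)\beta_0+\beta_v/m$, and define

$$D_0=\sum_{v=1}^m\bar\rho(u_v),$$

$$R_0=\bar\rho(\beta_0)+\frac1m\sum_{v=1}^m\bar\rho(\beta_v)+m\sum_{v=0}^m\bar\rho(\theta\beta_v)+m\sum_{\text{edges }vv'}\bar\rho\Big(\frac23(\beta_v+\beta_{v'})\Big).$$

Two cases with response $y_0$ and covariates $\pm x$ contribute the loss $\bar\rho(x^T\beta)$. With $q=\lceil\sqrt m\rceil$, polynomially many cases therefore realize $D=mD_0$ and $R=mqR_0$. The logarithm of the integrand of $J_r$ is $-F_r+o(\|\beta\|)$. Also $R\ge\bar\rho(\|\beta\|_\infty)$, so both posteriors are proper. We claim that

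$$q/\alpha\le r^*-1\le3q/\alpha.\tag{A.8}$$

For the lower bound it suffices to prove $D_0\le\alpha R_0$. Let $T=\|\beta\|_\infty$ and $U=\{v:|u_v|>\theta T\}$. If $v\in U$, the definition of $u_v$ forces $\beta_v$ and $\beta_0$ to have the same sign, with $|\beta_v|>3T/4$.

If $U$ contains an edge, the corresponding term of $R_0$ is at least $m\bar\rho(T)\ge D_0$. Otherwise $|U|\le\alpha$, and convexity gives

$$D_0\le\alpha\bar\rho(\beta_0)+\frac1m\sum_{v=1}^m\bar\rho(\beta_v)+m\bar\rho(\theta T)\le\alpha R_0 .$$

For the upper bound, there are $t_j\to\infty$ with $\bar\rho(\sqrt\theta\,t_j)/\bar\rho(t_j)\to0$, since otherwise finitely many iterations would give doubling. As in Borel's growth lemma, for large $j$ we have

$$\int_{t_j}^{t_j+1}\bar\rho'/\bar\rho^2\le1/\bar\rho(t_j)<1 .$$

So some point of differentiability $t\in[t_j,t_j+1]$ has $\bar\rho'(t)\le\bar\rho(t)^2$. Put $h=\bar\rho(t)^{-2}$. Along the resulting sequence of points $t$, monotonicity and convexity give

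$$\bar\rho(\theta t)=o(\bar\rho(t)),\qquad\bar\rho(t-h)\ge\bar\rho(t)-1.$$

Consider the box in which $\beta_0$ and the coordinates of a maximum independent set lie in $[t-h,t]$, while all other coordinates lie in $[0,h]$. For large $t$, each edge argument is at most $2(t+h)/3\le\theta t$. Throughout the box,

$$D_0\ge\alpha(\bar\rho(t)-1),\qquad R_0\le(2+o(1))\bar\rho(t).$$

For $r=1+3q/\alpha$ and large $t$, this yields

$$-F_r\ge\psi(t)/2\quad\text{on the box.}\tag{A.9}$$

The box has volume $\bar\rho(t)^{-2(m+1)}$, so $J_r=\infty$. This proves (A.8).

With $\delta=1/4$, the two classes of graphs give $r^*-1\ge m^{1/4}$ and $r^*-1\le6m^{-1/4}$. For large $m$ these imply the required alternatives.

For the last assertion of the theorem, an approximation within a factor $c'<\kappa$ would separate the alternatives for any $c\in(c',\kappa)$. □

### Proofs of Remarks 4.1 and 4.2

For Remark 4.1, every finite moment established in the last two proofs has $F_r$ bounded below. Such a moment is finite under any proper prior.

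The infinite moments come from unit balls around $t\beta^*$ or from the boxes above. On these sets, for large $|t|$, we have $\|\beta\|_\infty\le|t|$ and hence $\log\pi\ge-Ck\psi(t)$. By (A.7), (2.1) and (A.9), we also have $-F_r\ge\gamma'\psi(t)$ there, with $\gamma'>0$ independent of the instance. Repeating every case $\lceil2Ck/\gamma'\rceil$ times multiplies $F_r$ by that number and restores divergence. It leaves the covariate moments and the leverage unchanged.

For Remark 4.2, multiply all covariates by a rational $\tau>0$. This is equivalent to using another diffuse prior, so the bounds on $r^*$ persist. Normalize the likelihood so that $\ell_{y_0}(0)=0$.

In the first alternative, (A.6) or $D_0\le\alpha R_0$ bounds the integrands of $J_0,J_1,J_2$ by $e^{Cn}\pi(\beta)$. Before scaling, the covariate vectors have bounded $\ell_1$ norms. Splitting the integrals at $\|\beta\|_\infty=\tau^{-1/2}$ therefore gives, when $n\sqrt\tau\le1$,

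$$J_j=1+O\big((n+ke^{Cn})\sqrt\tau\big),\qquad j=0,1,2.$$

A value of $\tau$ with polynomially many binary digits makes the relative variance $J_0J_2/J_1^2-1$ at most $\varepsilon$. □

### Proof of Theorem 5.1

By homogeneity, $\mu$ is the infimum of $R_1(\beta)/\max_{i\in\mathcal I}(\tilde x_i^T\beta)_+$. The denominator lies between $D_1/I$ and $D_1$, which proves (i).

For (ii), take a graph on $I$ vertices with independence number $\alpha$. Put $L=\lceil\epsilon(I+1)\rceil$ and $q=\lceil\sqrt I\rceil$. With one case for each positive part below, we can realize $D_1=(L/q)\sum_{v=1}^I(\beta_v)_+$ and $R_1=LH+\epsilon\|\beta\|_1$, where

$$H=(\beta_0)_++\sum_{v=1}^I(\beta_v-\beta_0)_++\sum_{\text{edges }vv'}(\beta_v+\beta_{v'})_+ .$$

Consider the subgraph induced by $\{v:\beta_v>0\}$. It has at most $\alpha$ isolated vertices, and each satisfies $\beta_v\le(\beta_0)_++(\beta_v-\beta_0)_+$. The sum of $\beta_v$ over its other vertices is at most the edge sum in $H$. Hence $\sum_{v=1}^I(\beta_v)_+\le\alpha H$, and (5.1) gives $r^*-1\ge q/\alpha$.

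Conversely, set $\beta_0=1$, set $\beta_v=1$ on a maximum independent set, and set $\beta_v=-1$ elsewhere. Then $D_1=L\alpha/q$ and $R_1\le2L$, so $r^*-1\le2q/\alpha$. Applying [13] with $\delta/2$ completes the proof. □

### Proof of Corollary 6.1

Part (i) follows from Theorem 3.1 and Remark 3.1. For (ii), apply Theorem 4.2 with $1<c_0<(1-\lambda)/\lambda<c_1<\kappa$.

For (iii), suppose that $\kappa=1$. Then $r^*>2$ exactly when $X^TX-2\sum_{i\in\mathcal I}x_ix_i^T$ is positive definite, and this can be tested in polynomial time. If $\kappa>1$, apply Theorem 4.1 with $1<A<c<\kappa$. □
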